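# On the exact ball of convergence of Newton's method for complex analytic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence theorems for Newton's method give lower bounds for the radius $R^*$ of the largest ball of convergence about a simple solution. We determine $R^*$ itself for complex equations, under either of two nondegeneracy conditions near the solution. For a polynomial system whose second derivative at the solution is generic, the method converges on every connected open neighbourhood of the solution on which it is well-defined. This yields a Cauchy–Hadamard formula for $R^*$ in terms of the derivatives at the solution. For an analytic operator between complex Banach spaces whose Newton step keeps a small sphere bounded away from the solution, $n$ steps determine $R^*$ up to a sharp factor $1+O(2^{-n})$. In finite dimension, this second condition also makes $R^*$ depend continuously on the equation. Under either condition, $R^*$ is computable for polynomial systems with algebraic coefficients.

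*Keywords:* Newton's method; Local convergence; Ball of convergence; Accessibility; Order of convergence

## 1. Introduction

Consider an equation

$$F(x)=0,\tag{1}$$

where $F$ maps an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. Let $x^*$ be a simple solution, that is, one for which $[F'(x^*)]^{-1}$ exists. Newton's method approximates $x^*$ by the sequence

$$x_0\in\Omega,\qquad x_n=N(x_{n-1}),\qquad\text{where } N(x)=x-[F'(x)]^{-1}F(x).\tag{2}$$

The sequence is *well-defined* if every $x_n$ lies in $\Omega$ and every $F'(x_n)$ is invertible. The *region of accessibility* $\mathcal A$ is the set of starting points for which (2) is well-defined and converges to $x^*$. The largest ball of convergence has radius

$$R^*=\sup\{r>0: B(x^*,r)\subseteq\mathcal A\}.$$

The classical estimates of $R^*$ assume that $\|[F'(x^*)]^{-1}\|\le\gamma$ and that $\|F''(x)\|\le M$ on a large enough ball. Dennis and Schnabel [1] obtain the radius $\frac1{2\gamma M}$, while Rheinboldt [2] and Traub and Woźniakowski [3] obtain $\frac2{3\gamma M}$. For analytic operators, Smale [4] gives a radius that depends only on the derivatives at $x^*$. Wang [5] and Ferreira [6] find the optimal radii for classes of operators described by a majorant function.

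Ezquerro, González and Hernández [7] replace the bound on $F''$ by bounds on $\|F^{(i)}(x^*)\|$ for $2\le i<k$, together with

$$\|F^{(k)}(x)\|\le\omega(\|x\|),\qquad x\in\Omega.\tag{3}$$

Their aim is to read the accessibility of $x^*$ from the successive derivatives at $x^*$. They single out polynomial equations, suggest approaching other equations through Taylor polynomials, and conjecture from an example that a large enough $k$ improves on the ball of [1].

All these results are lower bounds. Even a radius that is optimal for a class may be far from the radius of a given equation. In the example of [7], the tabulated radii decrease from $0.2746\ldots$ as $k$ grows, whereas $R^*=\frac12$. The difficulty in finding $R^*$ is that a sequence may wander for a very long time and then converge, so a finite number of steps seems unable to rule out convergence. For real analytic iterations, the basin of an attracting fixed point can in fact be non-computable [8].

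In this work we overcome this difficulty over the complex numbers. From now on, $X\neq\{0\}$ and $Y$ are complex and $F$ is analytic. We write $N^n$ for the $n$th iterate of $N$. When $X=Y=\mathbb C^m$, we allow any norm and put $J(x)=\det F'(x)/\det F'(x^*)$. We use the following conditions:

**(C₁)** $x^*$ is a simple solution of (1), and $\delta>0$ is such that $\overline B(x^*,\delta)\subseteq\mathcal A$.

**(C₂)** There is $\theta\in(0,1)$ such that $\|N(x)-x^*\|\ge\theta\delta$ whenever $\|x-x^*\|=\delta$.

**(C₃)** $F$ is a polynomial system on $\Omega=\mathbb C^m$, and there are an integer $p\ge1$ and $\kappa\in(0,1)$ such that $\max_{0\le i<p}|J(N^i(x))-1|\ge\kappa$ whenever $\|x-x^*\|=\delta$.

Any of the theorems above supplies $\delta$. Conditions (C₂) and (C₃) are alternatives, and each concerns a single sphere, which may be very small. Condition (C₂) holds, for instance, at every simple solution of every polynomial system that has degrees at least two and no zeros at infinity. Condition (C₃) holds for a polynomial system whenever $[F'(x^*)]^{-1}F''(x^*)$ avoids an explicit algebraic hypersurface. We prove the following.

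- Under (C₁) and (C₂), the first $n$ steps determine $R^*$ up to the factor $\theta^{-1/2^n}$, and an explicit quadratic error bound holds on the whole exact ball (Theorem 2).
- Under the same conditions in $\mathbb C^m$, $R^*$ is continuous in $F$. If $F$ is entire, its derivatives of order less than $k$ at $x^*$, together with the best bound (3), determine $R^*$ with an error that tends to zero as $k\to\infty$ (Theorem 5 and Corollary 6).
- Under (C₁) and (C₃), Newton's method converges on a connected open neighbourhood of $x^*$ as soon as it is well-defined there, and $R^*$ is given by an exact formula in the derivatives at $x^*$ (Theorem 7).

For polynomials in one complex variable, the qualitative statements follow from Montel's theorem and the theory of Julia sets [9–11]. In several variables, Hubbard and Papadopol [12] and Roeder [13] study the basins for two quadratic equations. Russakovskii and Shiffman [14] describe the preimages of almost every hyperplane under a sequence of rational maps, but the hypersurface $J=0$ that matters here is tied to the map. The idea closest to Theorem 2 is the Green function of a superattracting fixed point with nondegenerate leading term, introduced in [15] and extended in [16]. We replace it by a backward induction, which needs neither such a leading term nor finite dimension. To our knowledge, the results above are new in every dimension $m\ge2$.

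Section 2 contains the two-sided bounds, and Section 3 treats derivatives of high order. Section 4 is devoted to polynomial equations. Section 5 gives examples and shows the limits of the results.

## 2. The exact radius and the order of convergence

We begin with two standard facts. The operator $N$ is analytic where it is defined, and $N'(x^*)=0$. So there are $c>0$ and $0<\varepsilon\le\frac1{2c}$ such that $\|N(x)-x^*\|\le c\|x-x^*\|^2$ on $B(x^*,\varepsilon)$. Hence

$$c\,\|N^n(x)-x^*\|\le\big(c\,\|x-x^*\|\big)^{2^n},\qquad x\in B(x^*,\varepsilon).\tag{4}$$

The set $\mathcal A$ is the increasing union of the open sets $(N^n)^{-1}(B(x^*,\varepsilon))$. It is therefore open, and for each compact $K\subseteq\mathcal A$ there are $C>0$ and $q\in(0,1)$ such that

$$\|N^n(x)-x^*\|\le Cq^{2^n},\qquad x\in K,\ n\ge0.\tag{5}$$

Compactness gives no information about $C$ and $q$. The next lemma makes them explicit.

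**Lemma 1.** *Suppose that (C₁) and (C₂) hold. Let $\varphi$ be an analytic map from the unit disc of $\mathbb C$ into $\mathcal A$, with $\varphi(0)=x^*$. Then, for every $n\ge0$,*

$$\|N^n(\varphi(z))-x^*\|\le\frac\delta\theta\,|z|^{2^n}\qquad\text{whenever } |z|^{2^n}<\theta .$$

**Proof.** Put $u_n(z)=N^n(\varphi(z))-x^*$. This function is analytic on the unit disc and, by (4), vanishes at $0$ to order at least $2^n$. Fix $s\in(0,1)$ and let $s_n=s\,\theta^{1/2^n}$, so that $s_n<s_{n+1}<s$. We claim that, for every $n\ge0$,

$$\|u_n(z)\|<\delta\qquad\text{for } |z|<s_n.\tag{6}$$

By the maximum principle applied to $u_n(z)/z^{2^n}$, inequality (6) implies

$$\|u_n(z)\|\le\delta\,(|z|/s_n)^{2^n}\qquad\text{for } |z|<s_n.\tag{7}$$

The set $\varphi(\{|z|\le s\})$ is compact, so (5) shows that (6) holds for all large $n$. We now descend from $n+1$ to $n$. If (6) holds for $n+1$, then (7) gives

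$$\|u_{n+1}(z)\|<\delta\,(s_n/s_{n+1})^{2^{n+1}}=\theta\delta\qquad\text{for } |z|<s_n .$$

By (C₂), the continuous function $\|u_n\|$ cannot take the value $\delta$ on the disc $|z|<s_n$. The disc is connected and $u_n(0)=0$, so (6) holds for $n$.

Thus (6) and (7) hold for all $n\ge0$. Since $s_n^{2^n}=\theta s^{2^n}$, the lemma follows by letting $s\to1$ in (7). □

Let $\rho_n$ be the supremum of the radii $r$ such that $N^n$ is defined on $B(x^*,r)$ and maps it into $B(x^*,\delta)$. This number involves only $n$ steps of the method.

**Theorem 2.** *Let $F$ be an analytic operator between complex Banach spaces that satisfies (C₁) and (C₂). Then $R^*\le\delta/\theta$ and*

$$\rho_n\le R^*\le\theta^{-1/2^n}\rho_n,\qquad n\ge0.\tag{8}$$

*Moreover, if $x_0\in B(x^*,R^*)$ and $t=\|x_0-x^*\|/R^*$, then*

$$\|x_n-x^*\|\le\frac\delta\theta\,t^{2^n}\qquad\text{for every $n$ with } t^{2^n}<\theta.\tag{9}$$

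**Proof.** Take a finite $r\le R^*$ and a unit vector $v$, and apply Lemma 1 to $\varphi(z)=x^*+zrv$. The case $n=0$ gives $r\le\delta/\theta$, so $R^*\le\delta/\theta$. We may therefore take $r=R^*$, and this gives (9).

By (9), $N^n$ maps $B(x^*,\theta^{1/2^n}R^*)$ into $B(x^*,\delta)$, which is the second inequality in (8). The first holds because $B(x^*,\delta)\subseteq\mathcal A$. □

**Remark 3.** Estimate (9) gives $R$-order of convergence at least two, with explicit constants, on the whole exact ball. No bound on $F$ or its derivatives is assumed outside $\overline B(x^*,\delta)$, although the first iterates may travel far from $x^*$.

The constants are sharp. For $F(x)=x/(1-x)$ on the unit disc we have $N(x)=x^2$ and $R^*=1$. For any $\delta\in(0,1)$ we can take $\theta=\delta$, and $\rho_n=\delta^{1/2^n}$. Then (9) and the upper bound in (8) are equalities for every $n$.

**Proposition 4.** *At a simple solution $x^*$, conditions (C₁) and (C₂) hold for all small $\delta$ in each of the following cases:*

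*(a) $\|F''(x^*)(v,v)\|\ge\mu\|v\|^2$ for some $\mu>0$ and all $v\in X$.*

*(b) $X=Y=\mathbb C^m$, and $x^*$ is an isolated zero of $E(x)=F(x)-F'(x)(x-x^*)$.*

*(c) $F$ is a polynomial system in $\mathbb C^m$ whose components have degrees $d_i\ge2$, and it has no zeros at infinity, that is, the highest-degree forms of its components vanish simultaneously only at $0$.*

**Proof.** Condition (C₁) follows from (4). Case (a) follows from the expansion

$$N(x^*+v)=x^*+T(v)+O(\|v\|^3),\qquad T(v)=\tfrac12[F'(x^*)]^{-1}F''(x^*)(v,v).\tag{10}$$

In case (b), $N(x)-x^*=-[F'(x)]^{-1}E(x)$ does not vanish on small spheres about $x^*$, and these spheres are compact.

In case (c), the highest-degree form of the $i$th component of $E$ is $1-d_i$ times that of $F$. These forms have no common zero other than $0$, so the zero set of $E$ is bounded. A bounded complex algebraic set is finite, so (b) applies. □

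## 3. Derivatives of high order

In this section $X=Y=\mathbb C^m$, and we write $\mathcal A(F)$ and $R^*(F)$ to show the dependence on the equation. It is easy to see that a small perturbation cannot shrink the ball of convergence abruptly. Lemma 1 shows that it cannot enlarge the ball abruptly either.

**Theorem 5.** *Let $F:\Omega\subseteq\mathbb C^m\to\mathbb C^m$ satisfy (C₁) and (C₂). Let $F_j$ be analytic on $\Omega$, with $F_j(x^*)=0$, and suppose that $F_j\to F$ uniformly on compact sets. Then:*

*(a) Every compact subset of $\mathcal A(F)$ lies in $\mathcal A(F_j)$ for all large $j$.*

*(b) If a connected open set $W\ni x^*$ lies in $\mathcal A(F_j)$ for infinitely many $j$, then $W\subseteq\mathcal A(F)$.*

*In particular, $R^*(F_j)\to R^*(F)$.*

**Proof.** Let $N_j$ be the Newton operator of $F_j$. The derivatives of $F_j$ converge uniformly on compact sets. So, if $N^n$ is defined on a compact set, then $N_j^n$ is defined there for large $j$ and converges uniformly to $N^n$.

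(a) Take a small closed ball $\overline U$ centred at $x^*$ on which $N$ is defined and $\|N'\|\le\frac14$. For large $j$ we have $\|N_j'\|\le\frac12$ on $\overline U$ and $N_j(x^*)=x^*$, so $U\subseteq\mathcal A(F_j)$. If $K\subseteq\mathcal A(F)$ is compact, then $N^n(K)\subseteq U$ for some $n$. Hence $N_j^n(K)\subseteq U$ for large $j$.

(b) By passing to a subsequence, we may assume that $W\subseteq\mathcal A(F_j)$ for all $j$. We first show by induction that every $N^n$ is defined on $W$. This is trivial for $n=0$.

Suppose that $N^n$ is defined on $W$. Then $N_j^n\to N^n$ on compact subsets of $W$, so $N^n(W)\subseteq\overline\Omega$. Assume that $N^n(a)\in\partial\Omega$ for some $a\in W$. By convexity, there is a complex linear functional $\psi$ with $\operatorname{Re}\psi<\operatorname{Re}\psi(N^n(a))$ on $\Omega$. The function $\operatorname{Re}\psi\circ N^n$ then attains its maximum at $a$, so it is constant on $W$. This contradicts $N^n(x^*)=x^*\in\Omega$. Therefore $N^n(W)\subseteq\Omega$.

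The functions $\det F_j'\circ N_j^n$ have no zeros in $W$. They converge on compact sets to $\det F'\circ N^n$, which is nonzero at $x^*$. By Hurwitz's theorem, the limit has no zeros in $W$. So $N^{n+1}$ is defined on $W$, and the induction is complete.

By (a) and the uniform convergence of $N_j$ on $\overline B(x^*,\delta)$, the operator $F_j$ satisfies (C₁) and (C₂) with constants $\delta$ and $\theta/2$ for large $j$.

Now let $a\in W$. Join $x^*$ to $a$ by a polynomial path $[0,1]\to W$. The same polynomial maps a thin convex complex neighbourhood of $[0,1]$ into $W$. Composing with a Riemann map, we obtain an analytic map $\varphi$ of the unit disc into $W$ with $\varphi(0)=x^*$ and $\varphi(z_0)=a$ for some $z_0$. We apply Lemma 1 to $F_j$ and let $j\to\infty$, which gives

$$\|N^n(a)-x^*\|\le\frac{2\delta}\theta\,|z_0|^{2^n}\qquad\text{whenever } |z_0|^{2^n}<\frac\theta2 .$$

Hence $a\in\mathcal A(F)$.

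Finally, (a) applied to closed balls gives $\liminf R^*(F_j)\ge R^*(F)$, and (b) applied to open balls gives $\limsup R^*(F_j)\le R^*(F)$. □

We can now say how much is gained by raising $k$ in (3), provided that the derivatives at $x^*$ are kept and not only their norms. Let $F$ be entire and put $\omega_k(t)=\max_{\|x\|\le t}\|F^{(k)}(x)\|$. For $k\ge2$, let $\mathcal F_k$ be the class of entire maps $G$ such that

$$G^{(i)}(x^*)=F^{(i)}(x^*)\quad(0\le i<k),\qquad \|G^{(k)}(x)\|\le\omega_k(\|x\|)\quad(x\in\mathbb C^m).$$

The best lower and upper bounds for the radius that these data allow are

$$R_k^-=\inf_{G\in\mathcal F_k}R^*(G),\qquad R_k^+=\sup_{G\in\mathcal F_k}R^*(G).$$

**Corollary 6.** *If $F:\mathbb C^m\to\mathbb C^m$ is entire and satisfies (C₁) and (C₂), then*

$$\lim_{k\to\infty}R_k^-=\lim_{k\to\infty}R_k^+=R^*(F).$$

*In particular, the exact radii of the Taylor polynomials of $F$ at $x^*$ converge to $R^*(F)$.*

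**Proof.** Fix $t>0$, and let $M$ be the maximum of $\|F(x)\|$ for $\|x\|\le\|x^*\|+t+2et$. Take $\|x\|\le\|x^*\|+t$ and unit vectors $v_1,\dots,v_k$. Cauchy's estimate for $F(x+\sum z_iv_i)$ on the polydisc $|z_i|\le2et/k$ shows that $\omega_k(\|x^*\|+t)\le M\,(k/(2et))^k$.

By Taylor's formula and the inequality $k^k\le e^kk!$, every $G\in\mathcal F_k$ satisfies

$$\|G(x)-F(x)\|\le 2\,\omega_k(\|x^*\|+t)\,\frac{t^k}{k!}\le 2^{1-k}M\qquad\text{for }\|x-x^*\|\le t .$$

So every sequence $G_k\in\mathcal F_k$ converges to $F$ on compact sets, and Theorem 5 gives $R^*(G_k)\to R^*(F)$. As the sequence is arbitrary, both limits follow. The Taylor polynomial of degree $k-1$ belongs to $\mathcal F_k$. □

## 4. Polynomial equations

Let $F$ be a polynomial system on $\mathbb C^m$ of degree at most $d$, where $d\ge2$, and put $D=m(d-1)+1$. For $n\ge1$, let $S_n$ be the radius of the largest open ball about $x^*$ on which $N^n$ is defined. On that ball, the first $n$ steps meet no singular derivative.

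By (4), for small $v$ we have an expansion

$$\log J\big(N^n(x^*+v)\big)=\sum_{k\ge2^n}H_{n,k}(v),\tag{11}$$

where $H_{n,k}$ is a homogeneous polynomial of degree $k$ and the logarithm vanishes at $v=0$. We define

$$a_k=\max\big\{|H_{n,k}(v)|:\ \|v\|=1,\ n\ge0,\ 2^n\le k\big\},\qquad k\ge1 .$$

The polynomials $H_{n,k}$ are found by finitely many operations on truncated power series. The number $a_k$ depends only on $F'(x^*),\dots,F^{(k+1)}(x^*)$.

**Theorem 7.** *Let $F$ be a complex polynomial system that satisfies (C₁) and (C₃). Then:*

*(a) Let $W\subseteq\mathbb C^m$ be a connected open set that meets $\mathcal A$. If Newton's sequence is well-defined for every $x_0\in W$, then it converges to $x^*$ for every $x_0\in W$.*

*(b) For every $n\ge0$,*

$$\Big(1-\frac1{2^n}\log\frac{4D^{n+p}}{\kappa}\Big)S_{n+p}\ \le\ R^*\ \le\ S_{n+p}<\infty .\tag{12}$$

*(c) With the convention $1/0=\infty$,*

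$$R^*=\frac1{\limsup_{k\to\infty}a_k^{1/k}}=\inf_{k\ge1}\left(\frac{2D\,k^{\log_2D-1}}{a_k}\right)^{1/k}.\tag{13}$$

**Proof.** We first make two observations.

*A bound that depends only on the degree.* By Cramer's rule, $N=P/J$, where $P$ is a polynomial map of degree at most $D$ and $\deg J\le D-1$. Define $P_0(x)=x$, $Q_0=1$ and

$$P_{n+1}=Q_n^D\,P(P_n/Q_n),\qquad Q_{n+1}=Q_n^D\,J(P_n/Q_n).$$

Then $P_n$ and $Q_n$ are polynomial of degree at most $D^n$, and $Q_n$ divides $Q_{n+1}$. By induction, $N^n$ is defined exactly where $Q_n\ne0$, and there

$$N^n=P_n/Q_n,\qquad J\circ N^n=Q_{n+1}/Q_n^D.\tag{14}$$

A polynomial $g(z)$ of degree at most $L$ with no zeros in the unit disc has the form $g(0)\prod_i(1-w_iz)$, with $|w_i|\le1$. For $k\ge1$, the $k$th Taylor coefficient of $\log g$ is $-\frac1k\sum_iw_i^k$, and its modulus is at most $L/k$.

Suppose that $N^{n+1}$ is defined on the disc $\{b+zv:|z|<1\}$. We apply this remark to the restrictions of $Q_{n+1}$ and $Q_n$ to the disc. By (14), any analytic branch of the logarithm satisfies

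$$\log J\big(N^n(b+zv)\big)=\sum_{k\ge0}c_{n,k}z^k,\qquad |c_{n,k}|\le\frac{2D^{n+1}}k\quad(k\ge1).\tag{15}$$

*A criterion for convergence.* Let $K$ be a connected set on which $N^{n+p}$ is defined. Suppose that

$$N^n(K)\cap B(x^*,\delta)\ne\emptyset\quad\text{and}\quad |J(N^{n+i}(x))-1|<\kappa\quad(x\in K,\ 0\le i<p).\tag{16}$$

By (C₃), the connected set $N^n(K)$ does not meet the sphere $\|x-x^*\|=\delta$. So it lies in $B(x^*,\delta)$, and $K\subseteq\mathcal A$.

(a) The set $W\cap\mathcal A$ is open and non-empty, so it is enough to show that it is closed in $W$. Let $a\in W\cap\overline{\mathcal A}$. Choose $b\in\mathcal A$ so close to $a$ that, with $v=2(a-b)$, the disc $\{b+zv:|z|<1\}$ lies in $W$. Then choose $\tau\in(0,\frac12)$ such that $b+zv\in\mathcal A$ for $|z|\le\tau$.

By (5), for large $n$ the branch $h_n(z)$ in (15) can be chosen so that $|h_n(z)|\le C_1q^{2^n}$ for $|z|\le\tau$. Here $C_1$ and $q\in(0,1)$ do not depend on $n$. Cauchy's estimates give $|c_{n,k}|\le C_1q^{2^n}\tau^{-k}$ for all $k\ge0$. We use this bound for $k\le n^2$ and (15) for $k>n^2$, and obtain

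$$\max_{|z|\le1/2}|h_n(z)|\le C_1(n^2+1)\,\tau^{-n^2}q^{2^n}+2D^{n+1}2^{-n^2}.$$

The right-hand side tends to $0$. So $J\circ N^n\to1$ uniformly on $K=\{b+zv:|z|\le\frac12\}$. Since $N^n(b)\to x^*$, condition (16) holds for large $n$. Therefore $a\in K\subseteq\mathcal A$.

(b) By (C₃), the polynomial $J$ is not constant, so it has a zero. Hence $R^*\le S_{n+p}\le S_1<\infty$.

Put $\lambda=\log(4D^{n+p}/\kappa)>1$ and $s=1-\lambda2^{-n}$. We may assume that $s>0$. Every point of $K=\overline B(x^*,sS_{n+p})$ has the form $x=x^*+zv$, with $\|v\|=S_{n+p}$ and $|z|\le s$. For $0\le i<p$, (11) and (15) give

$$\big|\log J(N^{n+i}(x))\big|\le2D^{n+p}\sum_{k\ge2^n}\frac{s^k}k\le\frac{2D^{n+p}s^{2^n}}{2^n(1-s)}\le\frac{2D^{n+p}e^{-\lambda}}\lambda\le\frac\kappa2 .$$

Thus $|J(N^{n+i}(x))-1|\le e^{\kappa/2}-1<\kappa$. As $x^*\in K$, condition (16) holds, and $R^*\ge sS_{n+p}$.

(c) Apply (15) with $b=x^*$ and $\|v\|=R^*$. If $2^n\le k$, then $D^n\le k^{\log_2D}$. Therefore

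$$a_k\,(R^*)^k\le2D\,k^{\log_2D-1}.$$

Let $U_k$ be the $k$th term of the infimum in (13), and let $r=1/\limsup a_k^{1/k}$. We have shown that

$$R^*\le\inf_kU_k\le\liminf_{k\to\infty}U_k=r .$$

Conversely, for each $n$, the series (11) converges for $\|v\|<r$ and defines an analytic function $g_n$ on $B(x^*,r)$. By (14) and the identity theorem, $Q_{n+1}=Q_n^De^{g_n}$ on that ball. Since $Q_0=1$, no $Q_n$ vanishes there. So Newton's sequence is well-defined for every starting point in $B(x^*,r)$, and (a) gives $r\le R^*$. □

**Remark 8.** By (a), every boundary point of $\mathcal A$ is a limit of starting points whose sequence meets a singular derivative after finitely many steps. The ball of convergence is thus determined by these breakdowns alone. By (c), each $U_k$ is an upper bound for $R^*$ obtained from $m$, $d$ and the first $k+1$ derivatives at $x^*$, and the infimum of these bounds is exact. Formula (13) does not contain $\delta$, $p$ or $\kappa$.

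Next, we give a test for (C₃) that uses only the first two derivatives. Let $T$ be the quadratic map in (10), let $T^i$ be its $i$th iterate, and let $\ell(v)=\operatorname{tr}T'(v)$.

**Proposition 9.** *Let $x^*$ be a simple solution of a polynomial system in $\mathbb C^m$. Suppose that the $m$ homogeneous polynomials*

$$\ell(v),\quad \ell(T(v)),\quad\dots,\quad\ell(T^{m-1}(v))\tag{17}$$

*vanish simultaneously only at $v=0$. Then (C₁) and (C₃) hold, with $p=m$, for all small $\delta$. This hypothesis holds for all $T$ outside an algebraic hypersurface. For each $d\ge2$, it holds at every solution of every system of degree at most $d$ outside a proper algebraic set of systems.*

**Proof.** We have $J(x^*+v)=1+\ell(v)+O(\|v\|^2)$. So (10) gives

$$J(N^i(x^*+v))-1=\ell(T^i(v))+O\big(\|v\|^{2^i+1}\big).$$

Suppose that these $m$ functions had common zeros $v_j\ne0$ with $v_j\to0$. Then any limit point of $v_j/\|v_j\|$ would be a common zero of (17), which is impossible. So they have no common zero on small spheres, and (C₃) follows by compactness.

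The hypothesis fails exactly when the resultant of (17) vanishes. This resultant is a polynomial in the coefficients of $T$, and we show that it is not identically zero. For $m=1$, take $T(v)=v^2$. For $m\ge2$, take

$$T(v)=(v_1^2+v_2^2,\ v_3^2,\ \dots,\ v_m^2,\ 0),\qquad\text{so that }\ell(v)=2v_1 .$$

If the first nonzero coordinate of $v$ has index $j\ge2$, then that of $T(v)$ has index $j-1$. So, for every $v\neq0$, one of the polynomials (17) is nonzero at $v$.

Finally, the pairs $(F,x)$ with $\deg F\le d$ and $F(x)=0$ form an irreducible variety, because $x$ and the non-constant coefficients of $F$ are free parameters. Its dimension is that of the space of systems. The pairs for which $\det F'(x)$ or the resultant vanishes form an algebraic subset. This subset is proper, as the system $x+T(x)$ at $x=0$ shows. Its projection therefore lies in a proper algebraic set of systems. □

**Corollary 10.** *For the max-norm and for the Euclidean norm, there is an algorithm with the following property. Given a polynomial system on $\mathbb C^m$ with algebraic coefficients, and a simple solution at which (C₁) and at least one of (C₂) and (C₃) hold for some constants, it computes $R^*$ to any prescribed accuracy.*

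**Proof.** A simple solution has algebraic coordinates. By Tarski's theorem [17], there is an algorithm that decides every first-order statement about the ordered field $\mathbb R$ with real algebraic coefficients.

If (C₂) or (C₃) holds for one $\delta$, it holds for all small $\delta$. Indeed, the solutions in $B(x^*,\delta)$ of $N(x)=x^*$, or of $J(N^i(x))=1$ for $i<p$, then form a compact analytic set, and such a set is finite.

We search through rational $\delta,\theta,\kappa$ and integers $p$ until two statements hold. The first is that $N$ is defined on $\overline B(x^*,\delta)$ and satisfies $\|N(x)-x^*\|\le\frac12\|x-x^*\|$ there, which implies (C₁). The second is the inequality in (C₂) or the one in (C₃). Both statements are decidable, and the search ends.

The statements $r\le\rho_n$ and $r\le S_n$ are also decidable for rational $r$, so $\rho_n$ and $S_n$ can be approximated by bisection. The result now follows from (8) or (12). □

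The enclosures (8) and (12) reach relative width $2^{-b}$ with $b+O(1)$ and $b+O(\log b)$ Newton steps, respectively. Evaluating $\rho_n$ or $S_n$ is still a global optimization problem, and we make no claim about its cost.

## 5. Examples

We use the max-norm throughout.

**The system of Dennis and Schnabel.** Consider $F(x,y,z)=(x,\,y^2+y,\,e^z-1)$ at the origin, as in [1,7]. Newton's method acts on each coordinate separately.

- The first coordinate vanishes after one step.
- In the second, each step squares $y/(1+y)$, so the iterates tend to $0$ exactly when $\operatorname{Re}y>-\frac12$.
- In the third, $|z-1+e^{-z}|\le\frac12|z|$ for $|z|\le\frac12$.

Hence $R^*=\frac12$. The radii in [7] fall from $0.274676\ldots$ for $k=3$ to $0.249259\ldots$ for $k=8$. If we drop the linear equation, which does not change $R^*$, then Proposition 4(a) applies. Corollary 6 shows that $R_k^-$ and $R_k^+$ both tend to $\frac12$ for the reduced system.

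**A coupled system.** For $F(x,y)=(x+y^2,\,y+x^2)$ at the origin,

$$N(x,y)=\frac{\big(y(y-2x^2),\ x(x-2y^2)\big)}{1-4xy}.$$

If $\|(x,y)\|=t\le\frac14$, then $\|N(x,y)\|\le t^2/(1-2t)\le t/2$. If $t=\frac14$, then $\|N(x,y)\|\ge\frac14\left(\frac14-\frac18\right)\cdot\frac45=\frac1{40}$. So (C₁) and (C₂) hold with $\delta=\frac14$ and $\theta=\frac1{10}$.

Theorem 2 gives $\rho_{12}\le R^*\le1.0006\,\rho_{12}$. It also shows that, from any starting point of norm at most $0.99R^*$, the error after $n\ge8$ steps is at most $2.5\,(0.99)^{2^n}$.

**The hypotheses of Theorem 7.** The system $F(x,y)=\big(x+(y+x^2)^2,\ y+x^2\big)$ has $\det F'\equiv1$, so Newton's sequence is well-defined for every starting point. However, $F''(0)(v,v)=2(v_2^2,v_1^2)$, so $R^*<\infty$ by Proposition 4(a) and Theorem 2. Thus the inequality in (C₃) cannot be dropped.

Nor can $F$ be an arbitrary entire map. The function $e^z-1$ satisfies that inequality with $p=1$ for small $\delta$, and its Newton sequences are always well-defined. They do not all converge to $0$, since the function has other zeros.

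**Real equations.** If a real equation extends analytically to a complex domain, with a norm that extends the real one, then the complex radius is a lower bound for the real radius. The conclusions of Theorems 2, 5 and 7 do not carry over to the real radius.

For $\epsilon>0$, the function $f_\epsilon(x)=(x-1)^3+1+\epsilon x$ has positive derivative on $\mathbb R$ and is concave on $(-\infty,0]$. A Newton sequence that starts at a point $x_0\le0$ increases to $0$. One that starts at $x_0>0$ either decreases to $0$ or reaches a point of $(-\infty,0]$. So the real radius is infinite, although $f_\epsilon''(0)\neq0$. For $\epsilon=0$ the real radius is at most $1$, because $f_0'(1)=0$. Hence both the upper bound and the continuity fail.

Similarly, $f(x)=x^5-4x^3+11x$ has $f'>0$ on $\mathbb R$, so every real Newton sequence is well-defined. Yet $N(\pm1)=\mp1$.

Finally, we do not know whether the complex radius in $\mathbb C^m$ remains continuous without (C₂), or computable for polynomial systems that satisfy neither (C₂) nor (C₃).
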